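# Optimizing NOTEARS Objectives via Block Sweeps, with Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) minimize a score under a non-convex acyclicity constraint. The topological swap algorithm TOPO of Deng, Bello, Aragam and Ravikumar reaches a local minimum or KKT point of this problem if the score is separable or all order-constrained solutions are connected. Its complexity was left open. We obtain the same guarantee without either hypothesis, and we determine its cost.

Our algorithm sweeps once over the blocks of nodes that the score couples. A block of $m$ nodes takes at most $m!$ order-constrained solves, or $2\sqrt{m!}+1$ in expectation with randomization. If no nodes are coupled, one solve per node gives a local minimum, even for non-convex, non-smooth scores. Both exponents are optimal among all oracle algorithms, already for smooth strongly convex scores that satisfy the separability hypothesis of TOPO. On such scores TOPO can be forced through all $d!$ orders of the $d$ nodes. Finally, for explicitly given scores of this kind, finding a local minimum is PLS-complete even when the condition number is bounded by an absolute constant.

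## 1 Introduction

This paper concerns local solutions of the program

$$\min_\Theta\ Q(\Theta)\quad\text{subject to}\quad h(W(\Theta))=0.\tag{1}$$

Here $Q$ is a score, $W(\Theta)$ is the weighted adjacency matrix of a directed graph on $d$ nodes, and $h$ is a smooth function that vanishes exactly on DAGs. Zheng et al. (2018) introduced this formulation under the name NOTEARS.

Global minimization of (1) is intractable in general, so general-purpose guarantees concern local optimality. Wei et al. (2020) derived the relevant KKT conditions and gave an algorithm, KKTS, that meets them for separable scores. Deng et al. (2023a) proposed TOPO, which searches over topological orders. Their main results (Theorems 2 and 3) say that TOPO returns a KKT point, and a local minimum if $Q$ is convex, under either of two hypotheses:

- **Connectedness.** For every order, the order-constrained solution has a directed path from each node to each later node. In this case every iterate is also a KKT point.
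- **Separability.** The score is a sum of node terms, which may depend on a common parameter $\tilde\theta$.

They give no bound on the number of iterations, and they pose the iteration and computational complexity as an open question.

**Contributions.**

1. We give an algorithm, SWEEP, that attains these guarantees under neither hypothesis and allows non-smooth convex penalties. Its cost is governed by the largest set of nodes that the score couples (Theorem 1). Used inside TOPO, it makes every iterate a KKT point, and a local minimum in the convex case (Corollary 1).
2. We show that the worst-case number of updates of TOPO is exactly $d!-1$, under its own separability hypothesis (Theorem 2).
3. We prove that no oracle algorithm improves the exponents of SWEEP. For general smooth strongly convex scores, finding a local minimum takes $(d!)^{1-o(1)}$ deterministic queries and $(d!)^{1/2+o(1)}$ randomized queries (Theorem 3).
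4. We prove that the problem is PLS-complete for explicit piecewise quadratic convex scores with condition number at most $10^4$ (Theorem 4).

All proofs are in Appendix A.

## 2 Related Work

The closest results are those of Wei et al. (2020) and Deng et al. (2023a), which we compare with ours in Section 4.5. Ng et al. (2022) analyze the convergence of penalty and multiplier methods for (1). Later work obtains stronger conclusions in particular statistical models: bivariate linear models (Deng et al., 2023b), linear models with ordered error variances (Chang and Kim, 2025), and non-negative edge weights (Rey et al., 2026). We know of no earlier tight bound on the cost of local optimality in (1) for general scores.

SWEEP combines three existing ideas. When all blocks are single nodes, it is the acyclic selection rule of Scanagatta et al. (2015), who introduced it for discrete scores and showed that it does at least as well as the order-constrained solution. Its inner update is the re-sorting step in the full version of TOPO. Its random initialization is that of Aldous (1983).

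Hardness of local solutions is known for non-convex objectives (e.g., Hollender and Zampetakis, 2023; Kontogiannis et al., 2026). Our objectives are strongly convex, so the difficulty comes from acyclicity alone. The proofs use lower bounds for local search on grids (Llewellyn et al., 1989; Althöfer and Koschnick, 1993; Zhang, 2006), the constraint generation argument of Clarkson (1995), and the PLS-completeness of Local Max-Cut (Schäffer and Yannakakis, 1991). One gadget adapts the idea of approximating a square by repeated folding (Yarotsky, 2017).

## 3 Notation and Background

### 3.1 Parameters and graphs

Write $\Theta=(\theta,\tilde\theta)$. Each pair $i\ne j$ in $[d]$ has a parameter vector $\theta_{ij}$, and $\tilde\theta$ collects all other parameters. We set $W_{ij}=\|\theta_{ij}\|_1$, so the graph $G(\theta)$ contains $i\to j$ exactly when $\theta_{ij}\neq0$.

As in earlier work, $h(W)=\sum_{k=1}^d c_k\operatorname{Tr}W^k$ with all $c_k>0$. Thus $\Theta$ is feasible if and only if $G(\theta)$ is a DAG.

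In a DAG, call the pair $(i,j)$ **blocked** if there is a directed path from $j$ to $i$, and **free** otherwise. Blocked pairs are those with $[\nabla h(W)]_{ij}>0$. Every edge of a DAG is a free pair, and adding a free pair as an edge preserves acyclicity.

### 3.2 Score functions

A score is **composite** if

$$Q(\Theta)=F(\Theta)+\sum_{i\ne j}r_{ij}(\theta_{ij}),$$

where $F$ is differentiable and each $r_{ij}$ is finite and convex. This covers all differentiable scores, as well as $\ell_1$ and group penalties.

A score has **blocks** $B_1,\dots,B_k$ if these sets partition $[d]$ and

$$Q(\Theta)=\sum_{b=1}^kQ_b(\Theta_b).$$

Here $\Theta_b=(\theta_b,\tilde\theta_b)$, where $\theta_b=(\theta_{ij})_{i\ne j,\,j\in B_b}$ and the $\tilde\theta_b$ partition $\tilde\theta$. Every score has the single block $[d]$. A score is **node-wise separable** if it has $d$ singleton blocks.

The separability hypothesis of Deng et al. (2023a) is $Q=\sum_jQ_j((\theta_{ij})_i,\tilde\theta)$, with $\tilde\theta$ shared by all nodes. We call such scores **weakly separable**.

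### 3.3 Conditions for optimality

For a composite score, the pair $(i,j)$ is **stationary** if $0\in\nabla_{\theta_{ij}}F(\Theta)+\partial r_{ij}(\theta_{ij})$. A feasible $\Theta$ is a **KKT point** if $\nabla_{\tilde\theta}F(\Theta)=0$ and every free pair is stationary. For differentiable scores, this is equivalent to the KKT system of Deng et al. (2023a, Lemmas 1 and 5).

The next lemma is essentially due to Wei et al. (2020).

**Lemma 1.** *Let $Q$ be composite and $\Theta$ feasible. If $(i,j)$ is not stationary, then $Q$ can be decreased by arbitrarily small changes of $\theta_{ij}$ alone. Every local minimum of (1) is a KKT point, and the converse holds if $F$ is convex.*

## 4 Optimization Algorithm: Block Sweeps

### 4.1 Background: order-constrained optimization

For an order $\pi$ of $[d]$, let $\Theta^*_\pi$ minimize $Q$ subject to $\theta_{ij}=0$ whenever $i$ follows $j$ in $\pi$. At $\Theta^*_\pi$, TOPO forms the candidate set

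$$\mathcal Y(\Theta,\tau,\xi)=\{(i,j):[\nabla h(W)]_{ij}\le\tau,\ \|\nabla_{\theta_{ij}}Q\|_1>\xi\},$$

with thresholds $0\le\tau\le\bar\tau$ and $\xi\ge0$. A candidate $(i,j)$ gives a new order, either by swapping $i$ and $j$ or by re-sorting the graph with $i\to j$ added. TOPO moves to a new order if it has a lower score.

We need the order-constrained problem for one block, given edges already chosen for other blocks. Let $H$ be a DAG on $[d]$ with no edge entering $B_b$, and let $\rho$ be an order of $B_b$. Define the subspace $L(H,\rho)$ of parameters $\Theta_b$ by

$$\theta_{ij}=0\quad\text{if $i$ is reachable in $H$ from $j$ or from a node that follows $j$ in $\rho$.}$$

Every node counts as reachable from itself. A **solve** computes

$$\Theta^*_{H,\rho}\in\operatorname*{arg\,min}_{\Theta_b\in L(H,\rho)}Q_b(\Theta_b).\tag{2}$$

We assume throughout that these minima are attained. With a single block, (2) is the usual order-constrained problem.

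**Lemma 2.** *If $\Theta_b\in L(H,\rho)$, then $H\cup G(\theta_b)$ is acyclic. Conversely, if $H\cup G(\theta_b)$ has a topological sort that restricts to $\rho$ on $B_b$, then $\Theta_b\in L(H,\rho)$.*

### 4.2 Algorithm

> **Algorithm 1 (SWEEP)**
>
> **Input:** blocks $B_1,\dots,B_k$ and a nonempty set $\mathcal R_b$ of orders of each block.
>
> Start with the empty graph $H$. For $b=k,k-1,\dots,1$:
>
> 1. Let $\Theta_b$ be the best of the solutions $\Theta^*_{H,\rho}$ with $\rho\in\mathcal R_b$.
> 2. While some pair $(i,j)$ with $j\in B_b$ is free in $H\cup G(\theta_b)$ but not stationary, take a topological sort of $H\cup G(\theta_b)\cup\{i\to j\}$, let $\rho$ be its restriction to $B_b$, and set $\Theta_b\leftarrow\Theta^*_{H,\rho}$.
> 3. Set $H\leftarrow H\cup G(\theta_b)$.
>
> **Output:** $\hat\Theta=(\Theta_1,\dots,\Theta_k)$.

Step 2 is skipped when $\mathcal R_b$ contains every order of $B_b$, as it does for a singleton. No block needs to be revisited, because later edges can only reduce its options.

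### 4.3 Analysis

**Theorem 1.** *Let $Q$ have blocks $B_1,\dots,B_k$.*

*(i) If $Q$ is composite, SWEEP returns a KKT point after at most $\sum_b|B_b|!$ solves. This point is a local minimum if $F$ is convex.*

*(ii) Suppose in (i) that each $\mathcal R_b$ consists of one given order and $\lfloor\sqrt{|B_b|!}\rfloor$ independent uniformly random orders. Then the expected number of solves is at most $\sum_b\big(2\sqrt{|B_b|!}+1\big)$.*

*(iii) If each $\mathcal R_b$ contains all orders of $B_b$, the output is a local minimum for arbitrary functions $Q_b$. In particular, $d$ single-node solves give a local minimum of any node-wise separable score. If those $d$ solves return only local minima, the output is still a local minimum. If they return only stationary points of a composite score, it is a KKT point.*

*(iv) Suppose that $\pi$ lists $B_1,\dots,B_k$ consecutively and that its restriction to each $B_b$ lies in $\mathcal R_b$. Then, with exact solves, $Q(\hat\Theta)\le Q(\Theta^*_\pi)$.*

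With one block, or with singleton blocks listed according to $\pi$, part (iv) applies to every order $\pi$. In either case, let $\hat\Theta_\pi$ be the output for $\mathcal R_b=\{\pi|_{B_b}\}$, with ties broken by a fixed rule.

**Corollary 1.** *Let $Q$ be any composite score. Run the outer loop of TOPO, with any rule for proposing orders, using $\hat\Theta_\pi$ in place of $\Theta^*_\pi$. Then the score strictly decreases at each update and the algorithm terminates. Every iterate is a KKT point. Every iterate is a local minimum if $F$ is convex or if the blocks are singletons.*

This is the full conclusion of Theorem 2 of Deng et al. (2023a), without connectedness or separability.

**Remark 1.** For non-convex scores with non-singleton blocks, exact minimization in (2) is a real assumption. The proof of the descent lemma of Deng et al. (2023a, Lemma 3) also uses the optimality of the inner solution.

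### 4.4 Lower bounds

Let $\mathcal C_d$ be the class of scores on $d$ nodes, with scalar edge parameters, that are weakly separable, strongly convex, and have a Lipschitz gradient. These scores satisfy the hypotheses of Theorem 3 of Deng et al. (2023a). By Lemma 1, their KKT points and local minima coincide.

**Theorem 2.** *For every $d\ge2$, $h$ and $\bar\tau$, there is a score in $\mathcal C_d$ with exactly one KKT point, and an initial order from which TOPO visits all $d!$ orders on its way to that point. This holds for both update rules and for every choice of thresholds and candidates.*

A strictly descending run cannot repeat an order. So the worst-case number of updates of TOPO is exactly $d!-1$.

To show that other algorithms cannot avoid factorial cost, we give them a strong oracle. A **convex query** is a closed proper convex function $\psi$. Its answer is the minimizer $\Theta$ of $Q+\psi$, together with $Q(\Theta)$ and $\nabla Q(\Theta)$. Special cases include gradient evaluations at arbitrary points, proximal steps, the solves (2), and the edge-absence problems of KKTS.

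**Theorem 3.** *For every $\varepsilon>0$ there is an $m_0$ with the following property. Fix a partition of $[d]$ whose largest block has $m\ge m_0$ nodes. Suppose that an algorithm uses convex queries to find a KKT point for every score in $\mathcal C_d$ with these blocks. Then in the worst case it makes*

- *at least $(m!)^{1-\varepsilon}$ queries if it is deterministic;*
- *at least $(m!)^{1/2-\varepsilon}$ queries if it is randomized and succeeds with probability at least $2/3$.*

Hence both bounds in Theorem 1 are optimal, up to the number of blocks and an $o(1)$ term in the exponent.

The scores in Theorems 2 and 3 have long descriptions and large condition numbers. Our last result shows that the problem stays hard without these features. Write $[t]_+=\max(t,0)$, and consider scores given by rational data in the form

$$Q(\Theta)=q(\Theta)+\sum_l\alpha_l\,[a_l^\top\Theta+b_l]_+^2,\tag{3}$$

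where $q$ is a strongly convex quadratic and $\alpha_l>0$. Recall that PLS is the class of search problems solvable by local improvement with polynomial-time steps (Johnson et al., 1988).

**Theorem 4.** *Finding a local minimum of (1) for a score of the form (3) is PLS-complete. It remains so for scores in $\mathcal C_d$ that are $1$-strongly convex and have a $10^4$-Lipschitz gradient.*

So no algorithm runs in time polynomial in the input length and the condition number, unless every problem in PLS can be solved in polynomial time.

### 4.5 Comparison to previous work

| Method | Hypothesis | Guarantee | Cost |
|---|---|---|---|
| KKTS | node-wise separable | KKT; local minimum if convex | $O(d^2)$ single-node solves in its basic form |
| TOPO | weakly separable or connected | KKT; local minimum if convex | $d!-1$ updates in the worst case (Theorem 2) |
| SWEEP | node-wise separable | local minimum, without convexity or smoothness | $d$ single-node solves |
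| SWEEP | any composite score | KKT; local minimum if convex | $\sum_b(2\sqrt{\lvert B_b\rvert!}+1)$ expected solves |

For node-wise separable scores, one sweep uses as many single-node solves as computing one $\Theta^*_\pi$, and its score is never worse. Theorems 2–4 show that weak separability is a very different condition: shared parameters bring back factorial complexity.

## 5 Conclusion

Local optimality in (1) can be guaranteed without separability or connectedness, and its worst-case cost is determined by how many nodes the score couples. This answers the complexity question of Deng et al. (2023a) in the generality of their theorems.

Our lower bounds concern exact local minima of constructed scores. They say nothing about typical running times, or about how far a local minimum is from the global one. It remains open whether hardness persists with a bounded number of shared parameters, or for purely quadratic scores.

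# Supplementary Material

## A Proofs of Technical Results

### A.1 Proof of Lemma 1

The directional derivative of $Q$ along a change $v$ of $\theta_{ij}$ is the maximum of $\langle g,v\rangle$ over $g\in\nabla_{\theta_{ij}}F+\partial r_{ij}$. This set is compact and convex. If it does not contain $0$, some $v$ makes the maximum negative.

Changing a free pair or $\tilde\theta$ preserves feasibility. So every local minimum is a KKT point.

Now let $F$ be convex and $\Theta$ a KKT point. Then $\Theta$ minimizes $Q$ on the subspace where all pairs blocked in $G(\theta)$ vanish. Every $\Theta'$ close enough to $\Theta$ has $G(\theta')\supseteq G(\theta)$. If $\Theta'$ is also feasible, it lies in that subspace. ∎

### A.2 Proof of Lemma 2

Let $\Theta_b\in L(H,\rho)$, and suppose that $H\cup G(\theta_b)$ has a cycle. Since $H$ is acyclic, the cycle meets $B_b$. Let $j'$ and $j$ be successive nodes of $B_b$ on the cycle, possibly equal. The cycle runs from $j'$ along edges of $H$ to some node $i$, and then uses an edge $i\to j$ of $G(\theta_b)$. By the definition of $L(H,\rho)$, the node $j'$ strictly precedes $j$ in $\rho$. This cannot hold all the way around the cycle.

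Conversely, suppose that $i$ is reachable in $H$ from $j$ or from a node that follows $j$ in $\rho$. Then $i$ does not precede $j$ in the topological sort, so $\theta_{ij}=0$. ∎

### A.3 Proof of Theorem 1 and Corollary 1

Let $H_b$ denote the graph $H$ just before block $b$ is processed. No edge of $H_b$ enters $B_1\cup\dots\cup B_b$. By Lemma 2 and induction, $H_b$ and $G(\hat\theta)$ are acyclic.

**(i)** Consider an iteration of Step 2. By Lemma 1, a change of $\theta_{ij}$ lowers $Q_b$. By Lemma 2, the changed point lies in $L(H_b,\rho)$ for the new order $\rho$. So the solve strictly lowers $Q_b$. No order is therefore solved twice, which gives the bound.

When Step 2 ends, every pair with head in $B_b$ that is free in $H_b\cup G(\hat\theta_b)$ is stationary. A pair that is free in the larger graph $G(\hat\theta)$ is free in this graph too, and its stationarity depends only on $\hat\Theta_b$. Also $\nabla_{\tilde\theta_b}F=0$, since $\tilde\theta_b$ is unconstrained in (2). Thus $\hat\Theta$ is a KKT point, and Lemma 1 covers the convex case.

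**(ii)** Put $M=|B_b|!$ and $s=\lfloor\sqrt M\rfloor$. Condition on $H_b$ and rank the $M$ orders by increasing value of (2). Step 2 can visit the order of rank $l$ only if all $s$ samples have larger rank. Its expected number of iterations is therefore at most

$$\sum_{l=1}^M(1-l/M)^s\le\frac M{s+1}\le\sqrt M.$$

Step 1 uses at most $s+1$ solves.

**(iii)** Let $\Theta'$ be feasible and close enough to $\hat\Theta$ that $G(\theta')\supseteq G(\hat\theta)$. Then $H_b\cup G(\theta'_b)\subseteq G(\theta')$ is acyclic. By Lemma 2, $\Theta'_b\in L(H_b,\rho)$ for some $\rho$, so $Q_b(\Theta'_b)\ge Q_b(\hat\Theta_b)$. Summing over $b$ proves local minimality.

A singleton has only one order. So for singletons the same argument works when $\hat\Theta_b$ is just a local minimum of (2). Finally, for $B_b=\{j\}$, a pair $(i,j)$ that is free in $G(\hat\theta)$ is unconstrained in (2). Hence stationary solves give a KKT point.

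**(iv)** Let $i\to j$ be an edge of $\Theta^*_\pi$ with $j\in B_b$. Then $i$ precedes $j$ in $\pi$, so $i\in B_1\cup\dots\cup B_b$. In $H_b$, such a node is reachable only from itself. Thus block $b$ of $\Theta^*_\pi$ lies in $L(H_b,\pi|_{B_b})$, and Step 1 does at least as well.

Corollary 1 follows from (i) and (iii), because there are at most $d!$ points $\hat\Theta_\pi$ and only strict improvements are accepted. ∎

### A.4 Realizing a descent pattern by a convex score

Fix disjoint **groups** $V_1,\dots,V_r\subseteq[d]$. A **state** $\omega$ consists of an order of each group. A **plan** assigns to each state an integer $f_\omega\in\{0,\dots,T\}$ and a set of **holes**, subject to two rules:

- A hole is a pair of consecutive nodes in one group, and each group has at most one hole.
- Transposing any nonempty set of holes of $\omega$ gives a state $\omega'$ with $f_{\omega'}<f_\omega$.

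Let $N=d(d-1)$. Among pairs within a group, let $A_\omega$ be the set of those that point backward in $\omega$. Let $\chi_\omega\in\{0,1\}^N$ indicate those that point forward and are not holes. Define

$$q_\omega(u)=f_\omega-(T+1)\sum_{e\in A_\omega}u_e+\frac{\|u-\chi_\omega\|^2}{18N},\qquad P=\max_\omega q_\omega.\tag{4}$$

On $U=[-2,2]^N$, the last term of $q_\omega$ lies in $[0,1/2]$. For $\theta,\tilde\theta\in\mathbb R^N$ and $\gamma>0$, set

$$Q(\theta,\tilde\theta)=\frac{\|\theta-\tilde\theta\|^2}{2\gamma}+\min_{u\in U}\Big\{\frac{\|\tilde\theta-u\|^2}{2\gamma}+P(u)\Big\}.\tag{5}$$

The second term is a Moreau envelope. Its gradient is Lipschitz and equals $(\tilde\theta-u)/\gamma$ at the minimizing $u$. The function $Q$ is strongly convex, being a partial minimum of a jointly strongly convex function. It is also weakly separable, so $Q\in\mathcal C_d$.

**Lemma 3.** *There are $\gamma,a>0$, depending only on $d$ and $T$, for which the following holds. If the order $\pi$ induces the state $\omega$, then*

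$$\theta^*_\pi=\chi_\omega,\qquad\nabla_\theta Q(\Theta^*_\pi)=-a\mathbf 1_{A_\omega}.$$

*The free, non-stationary pairs at $\Theta^*_\pi$ are the reversed holes of $\omega$. The KKT points are exactly the solutions $\Theta^*_\pi$ whose states have no hole.*

*Proof.* We have $q_\omega(\chi_\omega)=f_\omega$. We claim that $q_{\omega'}(\chi_\omega)\le f_\omega-1/2$ for all $\omega'\ne\omega$. If $A_{\omega'}$ meets the support of $\chi_\omega$, then $q_{\omega'}(\chi_\omega)\le T-(T+1)+1/2$, which suffices. Otherwise $\omega'$ arises from $\omega$ by transposing holes, so $f_{\omega'}\le f_\omega-1$.

The functions $q_{\omega'}$ have a common Lipschitz constant on $U$ that depends only on $d$ and $T$. Hence $P=q_\omega$ on a ball in $U$ around $\chi_\omega$, whose radius depends only on $d$ and $T$. Put

$$a=\frac{T+1}{1+2\gamma/(9N)},\qquad\theta=\chi_\omega,\qquad\tilde\theta=\chi_\omega+\gamma a\mathbf 1_{A_\omega},\qquad u=\chi_\omega+2\gamma a\mathbf 1_{A_\omega}.$$

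For small $\gamma$, the point $u$ is in the interior of this ball, and

$$\nabla P(u)=-a\mathbf 1_{A_\omega}=(\tilde\theta-u)/\gamma.$$

So $u$ is the minimizer in (5). It follows that $\nabla_{\tilde\theta}Q=0$ and $\nabla_\theta Q=-a\mathbf 1_{A_\omega}$. The gradient vanishes on all coordinates that $\pi$ leaves unconstrained, so $(\theta,\tilde\theta)=\Theta^*_\pi$.

A pair in $A_\omega$ that does not reverse a hole reverses an edge, and is blocked. A reversed hole is free, because its two nodes are consecutive and all edges point forward within groups.

Finally, let $\Theta$ be any KKT point and $\pi$ a topological sort of its graph. All forward pairs of $\pi$ are free, hence stationary. So $\Theta=\Theta^*_\pi$. ∎

### A.5 Proof of Theorem 2

The orders of $[d]$ can be listed as $\pi_0,\dots,\pi_{d!-1}$ so that successive orders differ by an adjacent transposition (Johnson, 1963). Use the single group $[d]$ and set $f_{\pi_l}=l$. Give $\pi_0$ no hole. For $l\ge1$, give $\pi_l$ the hole whose transposition yields $\pi_{l-1}$. By Lemma 3, only $\pi_0$ gives a KKT point.

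Replace $Q(\theta,\tilde\theta)$ by $Q(\theta/c,\tilde\theta)$, where $2c_2c>\bar\tau$. All edges of $\Theta^*_{\pi_l}$ now have weight $c$. A blocked pair with nonzero gradient reverses an edge, so it has $[\nabla h]_{ij}\ge2c_2c>\bar\tau$. Thus the only possible candidate at $\pi_l$ is the reversed hole.

Swapping its nodes gives $\pi_{l-1}$. Adding it as an edge gives a complete DAG whose only topological sort is $\pi_{l-1}$. So a run from $\pi_{d!-1}$ to $\pi_0$ visits every order. ∎

### A.6 Proof of Theorem 3

It suffices to treat one block, with $m=d$. In general, place the hard score on the largest block and add $\theta_{ij}^2$ for every other pair. These extra parameters vanish at KKT points. Minimizing over them turns a convex query for the padded score into one for the original score.

We reduce from local search on the grid $\mathcal G=\{0,\dots,K-1\}^n$. The task there is to find, by evaluating a function $\varphi$, a vertex with no neighbor of smaller value.

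**Lemma 4** (Llewellyn et al., 1989; Althöfer and Koschnick, 1993; Zhang, 2006). *Fix $n\ge4$. For each $K$ there is an $R$ such that local search for $\varphi:\mathcal G\to\{0,\dots,R\}$ requires $\Omega(K^{n-1})$ deterministic evaluations and $\Omega(K^{n/2})$ bounded-error randomized evaluations.*

*Proof.* The randomized bound is Theorem 3 of Zhang (2006), whose hard functions form a finite family with values in $\mathbb N$. We recall the deterministic argument to confirm that a finite range suffices.

An adversary assigns the values $K^n,K^n-1,\dots$ in this order and maintains a connected set $C$ of unlabeled vertices, initially $\mathcal G$. When $v\in C$ is evaluated, it keeps a largest component of $C\setminus\{v\}$. It labels the other vertices of $C$ in decreasing order of their distance to $v$ within $C$, ending with $v$. While $C\ne\emptyset$, each labeled vertex has a neighbor that has, or will receive, a smaller value. Counting the output as an evaluation, the algorithm must therefore empty $C$.

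Join each ordered pair of vertices by the path that corrects the coordinates in turn. A vertex lies on at most $nK^{n+1}$ of these $K^{2n}$ paths. After fewer than $K^{n-1}/(2n)$ vertices are deleted, more than half of the paths survive, so one component contains more than half of the grid. By induction, when the deleted vertices are the evaluated ones, this component is $C$. ∎

A convex query can depend on the score everywhere. To limit what it reveals, we hide $\varphi$ in a thin set of states.

**Step 1: the plan.** Fix $n\ge4$ and take $r=n+1$ groups of $\lfloor d/r\rfloor$ nodes. Put $M=\lfloor d/r\rfloor!$ and $K=\lfloor M/n\rfloor$. Number the orders of each group $0,\dots,M-1$ as in Section A.5. States are then points of $\{0,\dots,M-1\}^r$, and changing one coordinate by $\pm1$ is an adjacent transposition. Let $T=2R+2+rM$.

The *default* data of a state $\omega$ are the value $2R+2+\sum_l\omega_l$ and, in each group $l$ with $\omega_l>0$, the hole that leads to $\omega_l-1$. Let $\bar q_\omega$ be the function (4) for these data. It does not depend on $\varphi$.

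For $x\in\mathcal G$, write $|x|=\sum_ix_i$ and define the states

$$x^-=(x,|x|),\qquad x^+=(x,|x|+1).$$

Let $\Lambda$ be the set of all these states. States outside $\Lambda$ keep their default data. Each of them has a hole, since $0\in\Lambda$.

For each $x$, choose by a fixed rule a neighbor $x'$ with $\varphi(x')<\varphi(x)$, if there is one. Designate one of $x^\pm$ as the *exit*:

- If $x'=x+e_i$, the exit is $x^+$, with one hole leading to $(x')^-$.
- If $x'=x-e_i$, the exit is $x^-$, with one hole leading to $(x')^+$.
- If there is no $x'$, the exit is $x^-$, with no hole.

The exit has value $2\varphi(x)$. The other state has value $2\varphi(x)+1$ and one hole, which leads to the exit.

All values on $\Lambda$ are below all default values, so this is a plan. By Lemma 3, any KKT point of (5) reveals a local minimum of $\varphi$. For $\omega\in\Lambda$, the function $q_\omega$ is determined by $2n+1$ evaluations of $\varphi$, and $q_\omega\le\bar q_\omega$ on $U$.

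**Step 2: few hidden states matter at any one point.** For $u\in U$, let

$$E(u)=\Big\{\omega:\ \bar q_\omega(u)>\max_{\omega'\notin\Lambda}\bar q_{\omega'}(u)\Big\}\subseteq\Lambda.$$

This set does not depend on $\varphi$. We claim that $|E(u)|\le r+1$.

For fixed $u$, the map $\omega\mapsto\bar q_\omega(u)$ is a sum of functions of the single coordinates $\omega_l$. Let $\omega^*$ maximize each summand. If $\omega\in E(u)$, then replacing any of its coordinates by those of $\omega^*$ gives another member of $E(u)$.

The linear form $\lambda(\omega)=\omega_r-\sum_{l\le n}\omega_l$ takes only the values $0$ and $1$ on $\Lambda$. Suppose that some $\omega\in E(u)$ differs from $\omega^*$ in at least two coordinates. Then on $E(u)$ the form takes the values

$$\lambda(\omega^*),\quad\lambda(\omega^*)+\delta_1,\quad\lambda(\omega^*)+\delta_2,\quad\lambda(\omega^*)+\delta_1+\delta_2,$$

for some nonzero integers $\delta_1,\delta_2$. These span an interval of length $|\delta_1|+|\delta_2|\ge2$, a contradiction.

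So $E(u)$ lies on the $r$ axis-parallel lines through $\omega^*$, and it contains $\omega^*$ if it is nonempty. Each such line has at most two points of $\Lambda$. This proves the claim.

**Step 3: simulating a convex query.** Given $\psi$, define on $u\in U$

$$J(\Theta,u)=\psi(\Theta)+\frac{\|\theta-\tilde\theta\|^2+\|\tilde\theta-u\|^2}{2\gamma},$$

and put $J=+\infty$ for $u\notin U$. The function $J+P$ has a unique minimizer $(\Theta^*,u^*)$. By (5), this point and the number $P(u^*)$ determine the answer to the query.

For $S\subseteq\Lambda$, let $P_S$ be the maximum of $q_\omega$ over the states in $S$ and the states outside $\Lambda$. Start from $S=\emptyset$ and repeat the following round:

1. Compute the minimizer $(\Theta,u)$ of $J+P_S$.
2. Find all *violators*, meaning states with $q_\omega(u)>P_S(u)$.
3. Stop if there are none. Otherwise add them all to $S$.

Since $q_\omega\le\bar q_\omega$, every violator lies in $E(u)$. So a round costs at most $(r+1)(2n+1)$ evaluations of $\varphi$. When the procedure stops, $P_S(u)=P(u)$. As $P_S\le P$ everywhere, $(\Theta,u)=(\Theta^*,u^*)$.

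We bound the number of rounds as in Clarkson (1995). The optimality condition at $(\Theta^*,u^*)$ uses a convex combination of the vectors $\nabla q_\omega(u^*)\in\mathbb R^N$ over states with $q_\omega(u^*)=P(u^*)$. By Carathéodory's theorem, a set $\mathcal B$ of at most $N+1$ such states suffices. Hence $J+\max_{\mathcal B}q_\omega$ has the same unique minimizer and the same minimum as $J+P$.

Suppose that in some round no member of $\mathcal B$ is a violator. Then

$$J(\Theta,u)+\max_{\mathcal B}q_\omega(u)\le\min(J+P_S)\le\min(J+P).$$

So $(\Theta,u)=(\Theta^*,u^*)$ and $P_S(u)\ge\max_{\mathcal B}q_\omega(u)=P(u)$, and the procedure stops. Every other round adds a new member of $\mathcal B$ to $S$. There are therefore at most $N+2$ rounds.

**Step 4: counting.** For fixed $n$, each convex query costs $O(d^2)$ evaluations of $\varphi$. By Lemma 4, finding a KKT point takes $\Omega(K^{n-1}/d^2)$ deterministic queries and $\Omega(K^{n/2}/d^2)$ randomized queries. Stirling's formula gives $K=(d!)^{1/(n+1)-o(1)}$. Choosing $n$ large in terms of $\varepsilon$ completes the proof. ∎

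### A.7 Proof of Theorem 4

Notation introduced in this section is local to it.

**Membership.** Since $[\ell]_+^2=\min_{t\ge\ell}t^2$, each order-constrained problem for (3) is a rational convex quadratic program. It can be solved exactly in polynomial time (Kozlov et al., 1980). Take orders as solutions and $Q(\Theta^*_\pi)$ as the cost, and let one iteration of Step 2 of SWEEP, with a single block, be the improvement step. An order where this step does not apply gives a KKT point, hence a local minimum.

For hardness, we reduce from Local Max-Cut. The input is a graph on $[n]$ with positive integer edge weights. The task is to find a cut whose weight cannot be increased by moving one vertex. This problem is PLS-complete (Schäffer and Yannakakis, 1991).

**Step 1: a sign problem.**

**Lemma 5.** *From a Local Max-Cut instance one can compute in polynomial time a matrix $B$ of even integers, with one row per edge and one column per vertex, such that every $\sigma\in\{\pm1\}^n$ satisfies the following.*

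*(a) The vector $B\sigma$ has no zero entry.*

*(b) If $s=\operatorname{sign}(B\sigma)$ and $\sigma_u(B^\top s)_u\ge0$ for all $u$, then $\sigma$ is a locally maximal cut.*

*Proof.* Let $A$ be the weighted adjacency matrix and $w\ge1$ the total edge weight. Put

$$c=n(w+1)^2,\qquad M=cI-nA-\operatorname{diag}(1,\dots,n).$$

Orient each edge $e=(u,v)$ arbitrarily and define $(Bz)_e=2A_{uv}\big((Mz)_u-(Mz)_v\big)$.

Moving vertex $u$ changes the weight of the cut $\sigma$ by $g_u=\sigma_u(A\sigma)_u$. Put $r_u=ng_u+u$, so that $(M\sigma)_u=\sigma_u(c-r_u)$. The numbers $r_u$ are distinct modulo $n$, and $|r_u|<c$. Therefore $(M\sigma)_u-(M\sigma)_v$ has sign $\sigma_u$ on a cut edge, and it equals $\sigma_u(r_v-r_u)\ne0$ on an uncut edge. This proves (a).

We have $B^\top s=2Mk$, where $k_u=\sum_vA_{uv}\operatorname{sign}\big((M\sigma)_u-(M\sigma)_v\big)$. Let $u$ maximize $r_u$. Then $u$ also maximizes $g_u$, and the signs found above give $\sigma_uk_u=-g_u$. If $g_u\ge1$, then $\|k\|_\infty\le w$ yields

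$$\sigma_u(Mk)_u\le-c+nw^2+nw<0,$$

contrary to the hypothesis of (b). So no vertex has a positive gain. ∎

**Step 2: a two-node gadget.** Take two new nodes, and let $x$ and $y$ be the parameters of the two opposite edges between them. For shared quantities $v$ and $w$, define

$$g(x,\ell)=12.12\big([\ell-10x]_+^2+x^2-[\ell]_+^2\big),$$

$$\Gamma(v,w,x,y)=28v^2+21w^2+g(x,w+v)+g(y,w-v).$$

The identity $-[\ell]_+^2=-\ell^2+[-\ell]_+^2$ gives

$$\begin{aligned}\Gamma={}&3.76v^2-3.24w^2+12.12(x^2+y^2)\\&+12.12\big([w+v-10x]_+^2+[w-v-10y]_+^2+[-w-v]_+^2+[v-w]_+^2\big).\end{aligned}\tag{6}$$

Every copy of $\Gamma$ has its own two nodes. Every edge parameter outside the gadgets enters the score only through a term $\theta_{ij}^2$. Such a parameter vanishes at a KKT point, because a nonzero edge is free and hence stationary.

**Lemma 6.** *At a KKT point, put $p=\partial_w\Gamma$. Then $p\le42w$ and $|\partial_v\Gamma|\le\frac43|p|$. If $w>0$ or $p>0$, there is a sign $s\in\{\pm1\}$ such that*

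$$p=18w-24sv,\qquad\partial_v\Gamma=-\tfrac43sp,\qquad sv>-p/42.\tag{7}$$

*Proof.* The equation $\partial_xg=0$ is equivalent to $x=\frac{10}{101}[\ell]_+$, and then $\partial_\ell g=-24[\ell]_+$. Also $\partial_\ell g(0,\ell)=0$ for all $\ell$.

Suppose that $x\ne0$. Then $y=0$ by acyclicity, and $x$ is stationary, so $w+v>0$. Differentiating gives $p=18w-24v$ and $\partial_v\Gamma=32v-24w$. These are the equalities in (7) with $s=1$. The case $y\ne0$ is symmetric, with $s=-1$. In both cases $w+sv>0$, which gives $-42sv<p<42w$.

Suppose instead that $x=y=0$. Both pairs are then free and stationary, so $w\le-|v|$. Here $p=42w\le0$ and $|\partial_v\Gamma|=56|v|\le\frac43|p|$. ∎

**Step 3: adding curvature without force.** To keep the condition number bounded, we need a term that is strongly convex in a shared variable $v_0$, yet has almost zero derivative in $v_0$ at every KKT point with $|v_0|\le1$. Put $R_k=(2/3)^k$. With new shared variables $v_1,\dots,v_K$ and new gadgets, define the *chain*

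$$S(v_0)=\sum_{k=1}^K\Gamma(v_{k-1},\,v_k+R_k,\,x_k,\,y_k)+4v_K^2.$$

**Lemma 7.** *Let $\eta=8(8/9)^K$, and let $t=\partial S/\partial v_0$ at a KKT point. Either $|t|\le\eta$, or $|v_0|>1$ and $tv_0>0$.*

*Proof.* Let $p_k$ and $t_{k-1}$ be the derivatives $\partial_w\Gamma$ and $\partial_v\Gamma$ of the $k$-th gadget, and put $t_K=8v_K$. Then $t=t_0$, and stationarity in $v_k$ says that $p_k=-t_k$. By Lemma 6, $|t_{k-1}|\le\frac43|t_k|$. So $|v_K|\le R_K$ implies $|t|\le\eta$.

Otherwise, the statement

$$|v_k|>R_k\quad\text{and}\quad t_kv_k>0$$

holds for $k=K$. Assume it for some $k\ge1$, and write $w=v_k+R_k$.

If $v_k<-R_k$, then $w<0<p_k$, contradicting $p_k\le42w$. Hence $w>2R_k$ and $p_k<0$. By (7),

$$24sv_{k-1}=18w-p_k>36R_k=24R_{k-1},$$

and $t_{k-1}=-\frac43sp_k$ has sign $s$. So the statement holds for $k-1$. At $k=0$ it is the second alternative of the lemma. ∎

**Step 4: the score.** Take $B$ from Lemma 5, and put

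$$b=\sum_{e,u}|B_{eu}|,\qquad\epsilon=\frac1{b(n+2)}.$$

Choose $K=O(\log(bn))$ so that $\eta<\epsilon/(4b)$. Introduce shared variables $z_u$ for the vertices and $w_e$ for the edges. Write $v=Bz/(4b)$ and $\beta(t)=[t-1]_+^2+[-t-1]_+^2$. With a separate chain for each $z_u$ and each $w_e$, define

$$\begin{aligned}Q={}&\sum_u\Big(S(z_u)+\beta(z_u)-\frac{\epsilon}{3b}z_u\Big)+\sum_e\Big(S(w_e)+\Gamma(v_e,w_e,x_e,y_e)-\epsilon w_e\Big)\\&+\sum_{\text{other pairs}}\theta_{ij}^2.\end{aligned}$$

This score has polynomial size. Each term of (6) contains at most one edge parameter, so $Q$ is weakly separable.

By (6), $Q$ is a quadratic plus positive multiples of squared hinges. Each negative coefficient $-3.24$ is offset by a coefficient $3.76$ or $4$ on the same variable. So the quadratic form is at least $0.52\|\Theta\|^2$. Hence $Q$ has the form (3) and is $1$-strongly convex.

For an upper bound on the curvature, replace each squared hinge by the full square. By the Cauchy–Schwarz inequality, one gadget then contributes a quadratic form of at most

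$$101(v^2+w^2)+3649(x^2+y^2).$$

Each edge parameter occurs in at most one gadget. Each shared variable occurs in at most two, apart from the map $z\mapsto v$, which has norm at most $1/4$. The total form is therefore at most $3649\|\Theta\|^2$, so $\nabla Q$ is $10^4$-Lipschitz.

**Step 5: decoding a KKT point.** Let $t_u$ and $t_e$ be the derivatives of the chains at $z_u$ and $w_e$. Let $\Gamma_e=\Gamma(v_e,w_e,x_e,y_e)$ and $p_e=\partial_w\Gamma_e$. Stationarity in $w_e$ and $z_u$ gives

$$p_e+t_e=\epsilon,\tag{8}$$

$$t_u+\beta'(z_u)=\frac\epsilon{3b}-\frac1{4b}\sum_eB_{eu}\,\partial_v\Gamma_e.\tag{9}$$

Suppose that $|p_e-\epsilon|>\eta$. By (8) and Lemma 7, $|w_e|>1$ and $t_ew_e>0$. If $w_e<-1$, then $p_e>0>42w_e$, contradicting Lemma 6. So $w_e>1$ and $p_e<\epsilon\le1$, and (7) gives $s_ev_e>17/24$. Thus each edge satisfies

$$|p_e-\epsilon|\le\eta,\qquad\text{or}\qquad p_e<\epsilon\ \text{ and }\ s_ev_e>17/24.\tag{10}$$

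In both cases, Lemma 6 gives $v_e\,\partial_v\Gamma_e\ge-\frac83\epsilon|v_e|$.

Let $Z=\|z\|_\infty$. We have $\sum_e|v_e|\le Z/4$, and $z_ut_u\ge-\eta Z$ by Lemma 7. Multiply (9) by $z_u$ and sum over $u$ to obtain

$$2Z(Z-1)\le\sum_uz_u\beta'(z_u)\le n\eta Z+n\epsilon Z+\tfrac23\epsilon Z\le2(n+1)\epsilon Z.$$

Hence $Z\le1+(n+1)\epsilon\le2$, and so $|v_e|\le1/2$. This excludes the second case of (10). Every $p_e$ is therefore within $\eta$ of $\epsilon$ and is positive. By (7), each edge has a sign $s_e$ with $s_ev_e>-\epsilon/21$.

Substitute $\partial_v\Gamma_e=-\frac43s_ep_e$ into (9):

$$\Big|\,t_u+\beta'(z_u)-\frac\epsilon{3b}\big(1+(B^\top s)_u\big)\Big|\le\frac\eta3.$$

The integer $1+(B^\top s)_u$ is odd. Let $\sigma_u$ be its sign. Then

$$\sigma_u(B^\top s)_u\ge0,\qquad\sigma_u\big(t_u+\beta'(z_u)\big)\ge\frac\epsilon{3b}-\frac\eta3>\eta.$$

If $\sigma_uz_u\le1$, then $\sigma_u\beta'(z_u)\le0$, and $\sigma_ut_u\le\eta$ by Lemma 7. This contradicts the last inequality. Hence

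$$1<\sigma_uz_u\le1+(n+1)\epsilon.$$

It follows that

$$s_e(B\sigma)_e\ge4b\,s_ev_e-b(n+1)\epsilon>-b(n+2)\epsilon=-1.$$

By Lemma 5(a), the left side is a nonzero integer, so $s=\operatorname{sign}(B\sigma)$. By Lemma 5(b), $\sigma=\operatorname{sign}(z)$ is a locally maximal cut. Every local minimum of (1) is a KKT point, so the reduction is complete. ∎
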